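\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\haar}{\mathfrak m}
\newcommand{\bone}{\mathbf 1}
\newcommand{\de}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\conc}{\operatorname{conc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}

\numberwithin{equation}{section}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}\hspace{1em}\ignorespaces}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
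\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Scaling Limits of Rotary Attention for Every Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long-context limit of a softmax attention head with rotary position embeddings (RoPE) and Gaussian query and key matrices, when the RoPE base grows like the context length $n$. No statistical model is placed on the tokens. If the head dimension satisfies $d/\log n\to\infty$, we prove that for \emph{every} sequence of tokens the attention entropy collapses at the inverse temperature $\beta_n^*=\sqrt{2\log n}$, and that the ordered weights have the same exponents as for independent Gaussian scores. The condition on $d$ cannot be weakened. When few tokens repeat at each lag, the weights above $\beta_n^*$ converge to a Poisson--Dirichlet law. In the borderline case $d\asymp\log n$, with a fixed ratio $\lambda$ between consecutive frequencies, we compute the free energy of every context with subpolynomial covering numbers. This covers all algebraic $\lambda$, and all other $\lambda$ outside a set of Hausdorff dimension zero. The answer depends on arithmetic: the collapse never occurs if $\lambda$ is a Pisot number, and it occurs at a finite threshold if $\lambda$ is neither a Pisot nor a Salem number.
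\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

A softmax over a growing number of tokens flattens unless its logits grow as well, and long-context transformers therefore multiply their logits by an inverse temperature $\beta_n$ that depends on the context length $n$ \cite{yarn,nakanishi}. Most of these models also use rotary position embeddings \cite{rope}. Given a query $q\in\R^d$, a key matrix $K$ and normalized tokens $x_1,\dots,x_n$, a rotary head computes the scores and weights
\begin{equation}\label{eq:model}
S_m=\langle q,R_mKx_m\rangle,\qquad
A_m=\frac{e^{\beta_nS_m}}{Z_n},\qquad Z_n=\sum_{m=1}^ne^{\beta_nS_m}.
\end{equation}
Here $R_m$ rotates the $\ell$-th coordinate plane of $\R^d$ by the angle $m\lambda^{-\ell}$, where $\lambda=b^{2/d}$ and $b$ is called the base.

The known critical scales for $\beta_n$ each come from a model of the context, and they change when the model does. Bruno, Chen, Lin, Polyanskiy and Rigollet \cite{source} prove that for i.i.d.\ tokens with a density on $\mathbb S^{D-1}$ the scale is $n^{2/(D-1)}$, and that the critical weights come from a Poisson process. For equiangular tokens with inner product $\rho$, the scale is $\log n$ when the query and key matrices are the identity \cite{chen}. When these matrices are Gaussian, Giorlandino and Goldt \cite{gg} find the threshold $\sqrt{2\log n/(1-\rho)}$, which diverges as the tokens align. The hidden states of a transformer reading a text are neither independent nor equiangular, and their geometry changes from one layer to the next. This leads to the following question.
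\begin{quote}
\emph{Does attention have a critical temperature, and a scaling limit, that hold without a model of the context?}
\end{quote}
Without positional encoding the answer is no, since identical tokens receive identical weights at any temperature. We show that with RoPE, at Gaussian initialization, the answer is yes. The rotations alone decorrelate the scores by the amount that is needed.

\medskip
\noindent{\bf Our contributions.}
Throughout, the base is matched to the context, $b=n^{1+o(1)}$.

\begin{itemize}
\item[\textbf{(C1)}] \emph{One critical temperature for all contexts.}
If $d\gg\log n$ and $\beta_n\sim\gamma\sqrt{2\log n}$, then the entropy of the weights is $((1-\gamma^2)_++o(1))\log n$ for every context, and the exponents of all ordered weights are explicit (Theorem~\ref{thm:universal}). In particular, this holds in each layer of a randomly initialized transformer, of any depth and on any input. Universality fails when $d=O(\log n)$ (Proposition~\ref{prop:sharp}).

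\item[\textbf{(C2)}] \emph{A limit law for the ordered weights.}
Under a deterministic bound on the number of repeated tokens, the ordered weights converge for $\gamma>1$ to the Poisson--Dirichlet law with parameter $1/\gamma$ (Theorem~\ref{thm:PD}). The limit retains no information about the context.

\item[\textbf{(C3)}] \emph{An exact solution for heads of logarithmic dimension.}
When $\lambda$ is fixed, so that $d\asymp\log n$, we find the free energy and the critical temperature of every context of low complexity, including every text over a finite vocabulary (Theorem~\ref{thm:log}). The result holds for all algebraic $\lambda$, hence for all ratios used in practice.

\item[\textbf{(C4)}] \emph{An arithmetic criterion for entropy collapse.}
For generic $\lambda$, the threshold in (C3) interpolates between $\sqrt{2\log n}$ and the polynomial scale $\sqrt d\,n^{4/d}$. For algebraic $\lambda$, it is finite if $\lambda$ is neither Pisot nor Salem, and infinite if $\lambda$ is Pisot (Theorem~\ref{thm:arith}).
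\end{itemize}

\paragraph{Related work.}
Our starting point is \cite{source}. Its Appendix~F treats RoPE in fixed dimension for stationary, finitely dependent tokens with a density, where the rotations affect only a constant. That paper takes the matrices deterministic and the tokens random. We do the reverse, and we let $d$ and $b$ grow. The rotations then determine the scale itself: even for i.i.d.\ tokens on a fixed sphere, it drops from a power of $n$ to $\sqrt{2\log n}$.

The analogy between attention and Derrida's Random Energy Model \cite{derrida} is due to \cite{lm,gg}. The calculation in \cite{gg} concerns equiangular tokens without RoPE, and gives the value $1-\beta_n^*/\beta_n$ for $\E\sum_mA_m^2$ above the threshold. Hayase and Karakida \cite{hk} express the order of the critical scale of a given row through its score gaps. Our results compute these gaps from the architecture. The decay of the rotary kernel and its dependence on the base are discussed in \cite{rope,men}, bounds for fixed queries and keys are given in \cite{wdp}, and the resemblance to lacunary series is noted in \cite{decay}.

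Several ideas in the proofs are borrowed. Freezing of log-correlated fields was predicted in \cite{cld}, and Arguin and Zindy \cite{az} derived Poisson--Dirichlet statistics for such a field from the Ghirlanda--Guerra identities \cite{ghg}. We also use the multiscale second moment method \cite{kistler} and Frieze's device of improving a weak second moment bound by concentration \cite{frieze}. The usual input for log-correlated fields is a pointwise estimate of the covariance. None is available here, and we replace it by an estimate averaged over positions. For fixed $\lambda$ this estimate rests on Shmerkin's theorem on self-similar measures \cite{shmerkin,survey}, which builds on Hochman's work \cite{hochman}. Pisot numbers enter as in Erd\H{o}s's work on Bernoulli convolutions \cite{erdos}.

\paragraph{Notation.}
We write $S_{(1)}\ge S_{(2)}\ge\cdots$ and $A_{(1)}\ge A_{(2)}\ge\cdots$ for the ordered scores and weights, $\Ent_n\coloneqq-\sum_mA_m\log A_m$ for the entropy, and $\rho_{mm'}\coloneqq\langle x_m,x_{m'}\rangle$. A context is \emph{constant} if all its tokens are equal.

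\paragraph{Organization.}
Section~\ref{sec:setup} states the model. Section~\ref{sec:wide} treats $d\gg\log n$ and Section~\ref{sec:log} treats $d\asymp\log n$. The proofs are in the appendices.

\section{Setup}\label{sec:setup}

Let $d=2L$ and identify $\R^d$ with $\CC^L$. The map $R_m$ multiplies coordinate $\ell\in\{0,\dots,L-1\}$ by $e^{\ii m\vartheta_\ell}$, where
\[
\vartheta_\ell=\lambda^{-\ell},\qquad \lambda=b^{1/L}>1.
\]
The context, the token dimension $D$, the head dimension $d$ and the base $b$ may all depend on $n$.

\begin{assumption}[Arbitrary context, Gaussian head]\label{a:main}
The tokens $x_1,\dots,x_n\in\mathbb S^{D-1}$ are deterministic. The matrix $K\in\R^{d\times D}$ has i.i.d.\ standard Gaussian entries, and $q\sim\mathcal N(0,d^{-1}\mathrm{Id})$ is independent of $K$. The base satisfies $\log b/\log n\to1$.
\end{assumption}

Given $q$, the scores are centered and jointly Gaussian, with covariance
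\begin{equation}\label{eq:cov}
\Sigma_{mm'}=\rho_{mm'}\sum_{\ell<L}|q_\ell|^2\cos\bigl((m-m')\vartheta_\ell\bigr).
\end{equation}

\noindent{\it Normalization.}
If $Q$ is an independent copy of $K$ and $x$ is a unit vector, then $Qx/\sqrt d$ has the law of $q$. Thus $\beta_n=1$ is the usual scaled dot product at initialization. Rotating the query according to its own position does not change its law.

\noindent{\it Depth.}
Since the context is arbitrary for each $n$, Theorem~\ref{thm:universal} below holds uniformly over contexts. By conditioning, it applies to any random context independent of $(Q,K)$. The normalized hidden states entering a layer are such a context when the layers are initialized independently, whatever the earlier layers compute.

\noindent{\it The base.}
The condition on $b$ says that the longest wavelength is comparable to the context length on a logarithmic scale. The NTK-aware rule for extending a context, which increases $b$ essentially in proportion to $n$, has this form \cite{yarn}.

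\section{Scaling limits for wide heads}\label{sec:wide}

In this section $d/\log n\to\infty$, or equivalently $\lambda\to1$.

\subsection{A heuristic explanation for universality}

The frequencies are evenly spaced on a logarithmic scale. Replacing the sum in \eqref{eq:cov} by an integral suggests that, for $1\le h\le n$,
\[
\sum_{\ell<L}|q_\ell|^2\cos(h\vartheta_\ell)\approx\frac1{\log b}\int_{1/b}^1\cos(hs)\frac{\de s}{s}\approx1-\frac{\log h}{\log n}.
\]
For a constant context the scores should therefore be log-correlated. Such a field has, to leading order, the same extremes as $n$ independent Gaussians. For any other context the covariance is smaller in absolute value, so the same conclusion is plausible.

The first approximation is the difficulty. The Riemann sum resolves the oscillations of the integrand only for $h\lesssim d/\log n$, and this quantity may diverge arbitrarily slowly. At larger lags many planes can return close to their initial position together. We do not rule out these returns. Lemma~\ref{lem:count} shows that they are too few to change any exponent.

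\subsection{The critical scale}

Set $\phi(\gamma)=1+\gamma^2$ for $\gamma\le1$, and $\phi(\gamma)=2\gamma$ for $\gamma\ge1$.

\begin{theorem}[Universality]\label{thm:universal}
Under Assumption~\ref{a:main}, suppose that $d/\log n\to\infty$. Then for every $a\in[0,1)$,
\begin{equation}\label{eq:profile}
\frac{S_{(\lceil n^a\rceil)}}{\sqrt{2\log n}}\to\sqrt{1-a}\qquad\text{in probability}.
\end{equation}
If $\beta_n/\sqrt{2\log n}\to\gamma\in(0,\infty)$, then, in probability,
\[
\frac{\log Z_n}{\log n}\to\phi(\gamma),\qquad
\frac{\log A_{(\lceil n^a\rceil)}}{\log n}\to2\gamma\sqrt{1-a}-\phi(\gamma),\qquad
\frac{\Ent_n}{\log n}\to(1-\gamma^2)_+ .
\]
\end{theorem}

The effective number $e^{\Ent_n}$ of attended tokens is thus $n^{1-\gamma^2+o(1)}$ below $\beta_n^*=\sqrt{2\log n}$, and $n^{o(1)}$ above it. No arithmetic condition on $b$ is needed. The theorem becomes false if the head is narrower or the base is polynomially larger.

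\begin{proposition}[Sharpness]\label{prop:sharp}
Let $q$ and $K$ be as in Assumption~\ref{a:main}, and let the context be constant. Suppose that either
\begin{enumerate}
\item $d=O(\log n)$ and $b$ is arbitrary, or
\item $d\to\infty$ and $\liminf\log b/\log n>1$.
\end{enumerate}
Then there is $c>0$ such that $S_{(1)}\le(1-c)\sqrt{2\log n}$ with probability tending to one.
\end{proposition}

By contrast, orthonormal tokens give $S_{(1)}\sim|q|\sqrt{2\log n}$ for all $d$ and $b$. Both results are proved in Appendix~\ref{app:wide}.

\subsection{Frozen regime}

To identify the law of the individual weights, we must keep copies of one token from sharing a peak of the scores.

\begin{assumption}[Few repetitions]\label{a:rep}
There is $\delta\in(0,1)$ such that for all large $n$ and every lag $h\ge1$, at most $n^{1-\delta}$ positions $m$ satisfy $|\rho_{m,m+h}|>1-\delta$.
\end{assumption}

This allows any Gram matrix whose off-diagonal entries stay away from $\pm1$. It also allows of order $n^{2-\delta}$ pairs of identical tokens.

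\begin{theorem}[Limit law of the weights]\label{thm:PD}
Under Assumptions~\ref{a:main} and~\ref{a:rep}, suppose that $d/\log n\to\infty$ and $\beta_n/\sqrt{2\log n}\to\gamma\in[0,\infty]$.
\begin{enumerate}
\item \textbf{Diffuse regime.} If $\gamma\le1$, then $A_{(1)}\to0$ in probability.
\item \textbf{Frozen regime.} If $1<\gamma<\infty$, then for every fixed $k$,
\[
(A_{(1)},\dots,A_{(k)})\to(W_1,\dots,W_k)\quad\text{in distribution},\qquad
W_i=\frac{\Gamma_i^{-\gamma}}{\sum_{j\ge1}\Gamma_j^{-\gamma}},
\]
where $\Gamma_1<\Gamma_2<\cdots$ are the atoms of a unit-rate Poisson process on $\R_+$.
\item \textbf{Single winner.} If $\gamma=\infty$, then $A_{(1)}\to1$ in probability.
\end{enumerate}
\end{theorem}

The law of $(W_i)$ is the Poisson--Dirichlet distribution $\mathrm{PD}(1/\gamma,0)$. Its weights decay like a power of the rank, whereas the critical weights of \cite{source} decay like $\exp(-ci^{2/(D-1)})$. The proof is in Appendix~\ref{app:PD}.

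\section{Scaling limits for logarithmic heads}\label{sec:log}

We now fix $\lambda>1$ and let $L\to\infty$, so that $\log n=(\log\lambda+o(1))L$. In this limit one extends the context by adding slower planes at the same spacing. The natural temperature scale is
\[
\beta_n=t\sqrt d,\qquad t>0\text{ fixed}.
\]
By Proposition~\ref{prop:sharp}, no single limit describes all contexts. There is still a single limit for the following class.

\begin{assumption}[Low complexity]\label{a:low}
For every $\eps>0$, the set $\{x_1,\dots,x_n\}$ can be covered by $n^{o(1)}$ balls of radius $\eps$.
\end{assumption}

This holds for every text over a vocabulary of size $n^{o(1)}$, and for every context in dimension $D=o(\log n)$.

Call $\lambda$ \emph{admissible} if it is algebraic, or if for every $B$ there is $c>0$ such that $|P(1/\lambda)|\ge c^{1+\deg P}$ for all nonzero $P\in\Z[x]$ with coefficients in $[-B,B]$. The remaining numbers form a set of Hausdorff dimension zero (Lemma~\ref{lem:admissible}). Any ratio obtained from a rational base is algebraic. For instance, base $10^4$ in dimension $128$ gives $\lambda=10^{1/16}$.

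\subsection{The free energy}

Let $\GG_r$ be the closure of $\{(h\lambda^{-\ell})_{\ell<r}:h\in\R\}$ in $(\R/2\pi\Z)^r$. It is a subtorus, and we denote its Haar probability measure by $\haar_r$. For $z\in\CC^r$ put
\[
H(z)=\operatorname{Re}\sum_\ell z_\ell,\qquad z^\theta=(e^{\ii\theta_\ell}z_\ell)_\ell,\qquad
\mathcal Z_r(t,z)=\int_{\GG_r}e^{tH(z^\theta)}\,\haar_r(\de\theta).
\]
Let $\zeta$ be the product of two independent complex Gaussians, each with independent standard real and imaginary parts. Taking the coordinates of $z$ to be i.i.d.\ copies of $\zeta$, define
\[
\psi_r(t)=\frac1r\E\log\mathcal Z_r(t,z),\qquad\psi(t)=\lim_{r\to\infty}\psi_r(t).
\]
The limit exists and is convex (Lemma~\ref{lem:blocks}). Finally, set
\begin{equation}\label{eq:f}
e_*=\inf_{s>0}\frac{\log\lambda+\psi(s)}s,\qquad f(t)=t\inf_{0<s\le t}\frac{\log\lambda+\psi(s)}s .
\end{equation}
Let $t_c(\lambda)$ be the smallest $s$ attaining $e_*$, with $t_c(\lambda)=\infty$ if there is none. The ratio in \eqref{eq:f} is convex in $1/s$. Hence $f(t)=\log\lambda+\psi(t)>te_*$ for $t<t_c$, and $f(t)=te_*$ for $t\ge t_c$.

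\begin{theorem}[Logarithmic heads]\label{thm:log}
Let $\lambda$ be admissible and $\beta_n=t\sqrt d$. Under Assumption~\ref{a:main}, every context satisfies $L^{-1}\log Z_n\ge f(t)-o_{\PP}(1)$. If Assumption~\ref{a:low} also holds, then, in probability,
\[
\frac{\log Z_n}L\to f(t),\qquad\frac{\sqrt d\,S_{(1)}}L\to e_*,\qquad\frac{\log A_{(1)}}L\to te_*-f(t).
\]
In that case, all weights are polynomially small in $n$ when $t<t_c$, and $\Ent_n=o_{\PP}(\log n)$ when $t>t_c$.
\end{theorem}

The proof is in Appendix~\ref{app:log}.

\subsection{Arithmetic of the critical temperature}

A real algebraic integer $\lambda>1$ is a \emph{Pisot number} if its other conjugates lie in the open unit disc. It is a \emph{Salem number} if they lie in the closed unit disc and at least one lies on the circle. Let $I_0$ denote the modified Bessel function.

\begin{theorem}[Existence of the collapse]\label{thm:arith}\leavevmode
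\begin{enumerate}
\item If $\lambda$ is transcendental, then $\psi(t)=\E\log I_0(t|\zeta|)$, and $t_c$ is the unique solution of $t\psi'(t)-\psi(t)=\log\lambda$. Along transcendental $\lambda$, we have $t_c\sim\sqrt{\log\lambda}$ as $\lambda\downarrow1$ and $t_c\asymp\lambda^2$ as $\lambda\to\infty$.
\item If $\lambda$ is algebraic and is neither Pisot nor Salem, then $t_c<\infty$.
\item If $\lambda$ is Pisot, then $t_c=\infty$.
\end{enumerate}
\end{theorem}

In terms of $\beta_n^*=t_c\sqrt d$, the two ends of (1) read $\sqrt{2\log n}$ and $\sqrt d\,n^{4/d}$. The first is the threshold of Theorem~\ref{thm:universal}. The second has the nearest-neighbor exponent of \cite{source}, with the dimension $d/2$ of the rotary torus in place of that of the sphere.

If $\lambda$ is a root of a rational number, all its conjugates have modulus $\lambda$. For such ratios the criterion is complete: \emph{the entropy collapses at some finite $t$ if and only if $\lambda$ is not an integer.} Theorem~\ref{thm:arith} is proved in Appendix~\ref{app:arith}.

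\section{Conclusion}

For a Gaussian rotary head with $d\gg\log n$ and a base matched to the context length, the critical inverse temperature is $\sqrt{2\log n}$ whatever the tokens are. At $d\asymp\log n$, all contexts of low complexity still share a threshold, which is determined by the frequency ratio.

Several cases remain open. We do not know whether $t_c$ is finite for Salem numbers, or whether Theorem~\ref{thm:log} holds for inadmissible ratios. For contexts violating Assumption~\ref{a:rep} we obtain exponents but no limit law. Bases $b\le n^{1-c}$ are not treated. Finally, all our results concern initialization, and they do not apply to trained query and key matrices.

\appendix

\section{Notation and Shared Lemmas}\label{app:shared}

We use three standard facts. First, $n$ centered Gaussian variables of variance at most $v$ satisfy
\begin{equation}\label{eq:max}
\E\max_m|Y_m|\le\sqrt{2v\log(2n)}.
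\end{equation}
Second, a $\sqrt v$-Lipschitz function $Y$ of a standard Gaussian vector satisfies
\begin{equation}\label{eq:gauss}
\PP\bigl(\pm(Y-\E Y)\ge y\bigr)\le e^{-y^2/(2v)},\qquad y\ge0 .
\end{equation}
Third, the Paley--Zygmund inequality gives $\PP(Y\ge\E Y/2)\ge(\E Y)^2/(4\E Y^2)$ for $Y\ge0$.

For a finite positive measure $\nu$ on $\R$, write
\[
\widehat\nu(h)=\int e^{\ii h\xi}\nu(\de\xi),\qquad\conc(\nu,\eta)=\sup_x\nu([x,x+\eta]).
\]
Clearly $\conc(\nu,y\eta)\le(1+y)\conc(\nu,\eta)$ for $y>0$. Esseen's inequality \cite[Chapter~III]{petrov} states that, for an absolute constant $C$,
\begin{equation}\label{eq:esseen}
\conc(\nu,1/T)\le\frac CT\int_{-T}^T|\widehat\nu(h)|\,\de h .
\end{equation}
The next lemma is a converse. It turns a sum over lags into a concentration function.

\begin{lemma}[Sums over lags]\label{lem:fejer}
Let $G\ge0$ be the Fourier transform of a complex measure whose total variation measure is at most $\nu$, where $\nu$ is supported in $[-B,B]$. Then
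\[
\sum_{h\in\Z,\,|h|<n}G(h)\le C(1+B)\,n\conc(\nu,1/n).
\]
\end{lemma}

\begin{proof}
The Fej\'er kernel $\mathsf F(\xi)=\sum_{|h|<2n}(1-\frac{|h|}{2n})e^{\ii h\xi}$ satisfies
\[
0\le\mathsf F(\xi)\le Cn\bigl(1+n\dist(\xi,2\pi\Z)\bigr)^{-2}.
\]
Since $G\ge0$, the sum in the statement is at most $2\int\mathsf F\,\de\nu$. Now cover $[-B,B]$ by consecutive intervals of length $1/n$.
\end{proof}

\section{Wide Heads: Proof of Theorem~\ref{thm:universal}}\label{app:wide}

Fix an integer $\tau\ge10$, which will tend to infinity after $n$, and put $\eps_\tau=(\log\tau)/\tau$. In this appendix and the next, $C$ denotes absolute constants, while terms $o(1)$ may depend on $\tau$.

\subsection{Frequency bands}

Set
\[
\Lambda=e^{\tau^2},\qquad J=\lfloor\tau^{-2}\log b\rfloor,\qquad N=\tau J,
\]
so that $N\tau=(1+o(1))\log n$. For $0\le i<N$, \emph{band} $i$ consists of the indices $\ell$ with $\ell\log\lambda\in[i\tau,(i+1)\tau)$.

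We first flatten the query. Since $\log\lambda\to0$, we can choose integers $k_n\to\infty$ with $k_n\log\lambda\to0$. Divide the bands into \emph{cells} $\{\ell:\ell\log\lambda\in[j/k_n,(j+1)/k_n)\}$. Each cell has $(1+o(1))/(k_n\log\lambda)\to\infty$ indices. The squared norm of $\sqrt{\log b}\,q$ on a cell is therefore a multiple of a chi-square variable, with mean $(1+o(1))/k_n$ and vanishing relative variance.

Let $\tilde q$ be obtained from $\sqrt{\log b}\,q$ by rescaling each cell to have squared norm exactly $1/k_n$, and by setting the coordinates outside the bands to zero. Those coordinates have expected squared norm $O(\tau^2)$. Hence
\begin{equation}\label{eq:flat}
\E\bigl|\sqrt{\log b}\,q-\tilde q\bigr|^2=o(\log n).
\end{equation}
Put $X_m=\langle\tilde q,R_mKx_m\rangle$. By \eqref{eq:max} and \eqref{eq:flat},
\begin{equation}\label{eq:XS}
\max_m\bigl|\sqrt{\log b}\,S_m-X_m\bigr|=o_{\PP}(\log n).
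\end{equation}
All estimates on $X$ below are conditional on $q$ and uniform in $q$. Write $X_m=\sum_{i<N}X_{m,i}$ according to the bands. Different bands are independent, and
\[
\Cov(X_{m,i},X_{m',i})=\tau\rho_{mm'}\kappa_i(m-m'),\qquad
\kappa_i(h)\coloneqq\frac1\tau\sum_{\ell\in\text{band }i}|\tilde q_\ell|^2\cos(h\vartheta_\ell).
\]
Note that $|\kappa_i|\le\kappa_i(0)=1$.

\subsection{Counting correlated lags}

The following weight charges a lag roughly $e^\tau$ for each band in which it is correlated:
\[
G(h)\coloneqq\prod_{i<N}\bigl(1+\tau^2e^\tau\kappa_i(h)^2\bigr).
\]

\begin{lemma}[Correlated lags]\label{lem:count}
For all large $n$, we have $\sum_{|h|<n}G(h)\le n^{1+C\eps_\tau}$.
\end{lemma}

\begin{proof}
Group the bands $\tau$ at a time:
\[
G(h)=\prod_{j<J}g_j(\Lambda^{-j}h),\qquad
g_j(y)=\prod_{i<\tau}\bigl(1+\tau^2e^\tau\kappa_{j\tau+i}(\Lambda^jy)^2\bigr).
\]
The function $y\mapsto\kappa_{j\tau+i}(\Lambda^jy)$ is the Fourier transform of a probability measure on $[-e^{-i\tau},e^{-i\tau}]$. Thus $g_j=\widehat\nu_j$ for a positive measure $\nu_j$ on $[-3,3]$.

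\emph{Step 1}. One group.
Every cell has mass $1/k_n$. So, uniformly in $j$ and $0<|y|\le\Lambda$,
\[
\kappa_{j\tau+i}(\Lambda^jy)=\frac1\tau\int_{i\tau}^{(i+1)\tau}\cos(ye^{-s})\,\de s+O(\Lambda/k_n).
\]
The integral has modulus at most $2e^{(i+1)\tau}/|y|$, because $|\int_v^wx^{-1}\cos x\,\de x|\le2/v$ for $0<v<w$.

Suppose that $e^{k\tau}\le|y|\le e^{(k+1)\tau}$ with $0\le k<\tau$. For $i\le k-2$ and large $n$ we get $|\kappa_{j\tau+i}(\Lambda^jy)|\le e^{-\tau}$, so the corresponding factor of $g_j$ is at most $2$. There are at most $\tau-k+1$ other factors, each at most $2\tau^2e^\tau$. Hence
\[
g_j(y)\le(2\tau^2)^\tau e^{(\tau-k+1)\tau}.
\]
The bound with $k=0$ also holds for $|y|\le1$. Summing over $k$ gives $\Lambda^{-1}\int_{-\Lambda}^\Lambda g_j\le2\tau(2\tau^2)^\tau e^{2\tau}$. By \eqref{eq:esseen},
\begin{equation}\label{eq:onegroup}
\conc(\nu_j,9/\Lambda)\le e^{C\tau\log\tau}.
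\end{equation}

\emph{Step 2}. All groups.
We have $G=\widehat\nu$, where $\nu$ is the image of $\bigotimes_j\nu_j$ under $(\xi_j)\mapsto\sum_j\Lambda^{-j}\xi_j$. This measure is supported in $[-4,4]$. Suppose that the sum lies in a given interval of length $\Lambda^{-J}$. The terms after the $j$-th contribute at most $4\Lambda^{-j-1}$ in modulus. So $\xi_j$ lies in an interval of length $9/\Lambda$ determined by $\xi_0,\dots,\xi_{j-1}$. Integrating out $\xi_{J-1},\dots,\xi_0$ in turn and using \eqref{eq:onegroup}, we find
\[
\conc(\nu,\Lambda^{-J})\le e^{CJ\tau\log\tau}\le b^{C\eps_\tau}.
\]
Since $\Lambda^J\le b=n^{1+o(1)}$, Lemma~\ref{lem:fejer} finishes the proof.
\end{proof}

\subsection{The ordered scores}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Each $X_m$ has variance $N\tau$. The expected number of $m$ with $X_m\ge\sqrt{2v}\log n$ is therefore at most $n^{1-v+o(1)}$. Taking $v>1-a$ and using Markov's inequality and \eqref{eq:XS} proves the upper bound in \eqref{eq:profile}.

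For the lower bound, fix $0<v<1-a$. Let $p=e^{-v\tau}$, and let $y$ be the level that a standard Gaussian exceeds with probability $p$. For large $\tau$, the usual tail estimates give $0<y\le\sqrt{2\tau}$ and $e^{-y^2}\le C\tau p^2$. They also give $y/\sqrt\tau\to\sqrt{2v}$ as $\tau\to\infty$. Define
\[
\mathcal N=\#\{m:X_{m,i}\ge y\sqrt\tau\text{ for all }i<N\},\qquad\E\mathcal N=np^N=n^{1-v+o(1)}.
\]
Fix $m,m',i$, and write $\kappa=\kappa_i(m-m')$. We claim that
\[
\PP\bigl(X_{m,i}\ge y\sqrt\tau,\ X_{m',i}\ge y\sqrt\tau\bigr)\le C\tau p^2\bigl(1+\tau^2e^\tau\kappa^2\bigr).
\]
If $|\kappa|\le1/\tau$, the sum of the two variables has variance at most $2\tau(1+1/\tau)$. The probability is then at most $e^{-y^2/(1+1/\tau)}\le e^{2-y^2}\le C\tau p^2$. If $|\kappa|>1/\tau$, it is at most $p\le e^\tau p^2\le\tau^2e^\tau\kappa^2p^2$. This proves the claim, using only $|\rho_{mm'}|\le1$.

Multiplying over the bands and applying Lemma~\ref{lem:count}, we obtain
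\[
\E\mathcal N^2\le(C\tau)^Np^{2N}\,n\sum_{|h|<n}G(h)\le n^{C\eps_\tau}(\E\mathcal N)^2.
\]
By Paley--Zygmund, the $\lceil n^a\rceil$-th largest $X_m$ is at least $Ny\sqrt\tau$ with probability at least $n^{-C\eps_\tau}$. This order statistic is a $\sqrt{N\tau}$-Lipschitz function of $K$. The upper tail in \eqref{eq:gauss} shows that its mean is at least $(y/\sqrt\tau-C\sqrt{\eps_\tau})\log n$. By the same inequality, it differs from its mean by $o_{\PP}(\log n)$. Apply \eqref{eq:XS}, and let $\tau\to\infty$ and then $v\uparrow1-a$. This proves \eqref{eq:profile}.

Splitting the ranks into finitely many ranges $[n^a,n^{a+\eps}]$ and letting $\eps\to0$ gives
\[
\frac{\log Z_n}{\log n}\to\max_{0\le a\le1}\bigl(a+2\gamma\sqrt{1-a}\bigr)=\phi(\gamma)
\]
in probability. The formula for the ordered weights follows. Finally, $\Ent_n=\log Z_n-\beta_n\partial_\beta\log Z_n$. As $\log Z_n$ is convex in $\beta$ and $\phi$ is differentiable, the rescaled derivatives converge as well. So $\Ent_n/\log n\to\phi(\gamma)-\gamma\phi'(\gamma)=(1-\gamma^2)_+$.
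\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(1) Let $a_0=\liminf(\log n)/L>0$, and pass to a subsequence on which $(\log n)/L\to a\in[a_0,\infty]$. If $a=\infty$, then $S_{(1)}\le|q||Kx_1|=O_{\PP}(\sqrt d)=o_{\PP}(\sqrt{\log n})$.

Otherwise, write $\sqrt d\,S_m=\operatorname{Re}\sum_\ell z_\ell e^{\ii m\vartheta_\ell}$, where the $z_\ell$ are i.i.d.\ copies of $\zeta$. Given their moduli, $\sum_me^{t\sqrt dS_m}$ has mean $n\prod_\ell I_0(t|z_\ell|)$. Take $t=\sqrt a$. Markov's inequality and the law of large numbers give
\[
\frac{S_{(1)}}{\sqrt{2\log n}}\le\frac{a+\E\log I_0(\sqrt a|\zeta|)}{2a}+o_{\PP}(1).
\]
The fraction on the right is less than $1$, because $I_0(x)<e^{x^2/4}$ for $x>0$ and $\E|\zeta|^2=4$. It is continuous in $a$ and tends to $1/2$ at infinity, so its supremum over $a\ge a_0$ is less than $1$.

(2) Consider the planes with $\vartheta_\ell\le1/(n\log n)$. They contribute $O_{\PP}(1)$ to $S_1$, and their contribution to $S_m-S_1$ has conditional variance at most $|q|^2/\log^2n$. The other planes form a fraction at most $1-c'$ of the total, for some $c'>0$. Their contribution has conditional variance at most $1-c'+o_{\PP}(1)$. A union bound concludes.
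\end{proof}

\section{Frozen Regime: Proof of Theorem~\ref{thm:PD}}\label{app:PD}

We keep the notation of Appendix~\ref{app:wide}. The main step is to show that distinct near-maximal scores are almost uncorrelated.

\begin{lemma}[Decorrelation of high scores]\label{lem:pairs}
Under the hypotheses of Theorem~\ref{thm:PD}, for every $\eta>0$ there is $\sigma>0$ with the following property. With probability tending to one, all pairs $m\ne m'$ with $S_m,S_{m'}\ge(1-\sigma)\sqrt{2\log n}$ satisfy $|\Sigma_{mm'}|\le\eta$.
\end{lemma}

\begin{proof}
We choose $\sigma$ small in terms of $\eta$ and $\delta$, and then $\tau$ large.

\emph{Step 1}. A high score is spread evenly over the bands.
The variable $\chi_m=\tau^{-1}\sum_iX_{m,i}^2$ is chi-square with $N$ degrees of freedom, so $\E e^{(1-1/\tau)\chi_m/2}=\tau^{N/2}$. For $\tau$ large this gives $\PP(\chi_m>2(1+\sigma)N\tau)=o(1/n)$. By \eqref{eq:XS}, with probability tending to one, every $m$ with $S_m\ge(1-\sigma)\sqrt{2\log n}$ has $X_m\ge(1-2\sigma)\sqrt2N\tau$, and hence
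\[
\frac1\tau\sum_i(X_{m,i}-\sqrt2\tau)^2=\chi_m-2\sqrt2X_m+2N\tau\le10\sigma N\tau .
\]
By Cauchy--Schwarz, such an $m$ satisfies
\begin{equation}\label{eq:straight}
\sum_i|X_{m,i}-\sqrt2\tau|\le4\sqrt\sigma N\tau.
\end{equation}

\emph{Step 2}. A bound for one pair.
Let $p_{mm'}$ be the probability that both $m$ and $m'$ satisfy \eqref{eq:straight}. Put $h=m-m'$, $r_i=|\rho_{mm'}\kappa_i(h)|$, and
\[
Y=\sum_i\frac{\sqrt2}{1+r_i}(X_{m,i}+X_{m',i}).
\]
On this event, $Y\ge\sum_i4\tau/(1+r_i)-12\sqrt\sigma N\tau$. Also $\log\E e^Y\le\sum_i2\tau/(1+r_i)$. Therefore
\begin{equation}\label{eq:pair}
p_{mm'}\le\exp\Bigl((12\sqrt\sigma-2)N\tau+\tau\sum_i\frac{2r_i}{1+r_i}\Bigr).
\end{equation}
By considering $|\kappa|\le1/\tau$ and $|\kappa|>1/\tau$ separately, one sees that
\begin{equation}\label{eq:elem}
e^{\tau x}\le e^3(1+\tau^2e^\tau\kappa^2)\qquad\text{whenever }x\le\min(1,3|\kappa|).
\end{equation}
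Taking $x=2r_i/(1+r_i)$ gives, for all pairs,
\begin{equation}\label{eq:pair2}
p_{mm'}\le n^{-2+12\sqrt\sigma+3/\tau+o(1)}G(h).
\end{equation}
If $|\rho_{mm'}|\le1-\delta$, then $2r_i/(1+r_i)\le1-\delta/2$. We may then apply \eqref{eq:elem} in \eqref{eq:pair} with $x=2r_i/(1+r_i)+\delta|\kappa_i(h)|/2$. If in addition $\sum_i|\kappa_i(h)|\ge\eta N/2$, this improves \eqref{eq:pair2} by a factor $n^{-\delta\eta/4}$.

\emph{Step 3}. Summation.
Call a pair $m\ne m'$ bad if $\sum_i|\kappa_i(m-m')|\ge\eta N/2$. At each lag there are at most $n$ pairs, and at most $n^{1-\delta}$ of them have $|\rho_{mm'}|>1-\delta$. Step~2 and Lemma~\ref{lem:count} give
\[
\sum_{\text{bad pairs}}p_{mm'}\le n^{12\sqrt\sigma+C\eps_\tau}\bigl(n^{-\delta\eta/4}+n^{-\delta}\bigr)\to0 .
\]
Finally, \eqref{eq:cov} and \eqref{eq:flat} imply $|\Sigma_{mm'}|\le N^{-1}\sum_i|\kappa_i(m-m')|+o_{\PP}(1)$, uniformly over pairs. Together with Step~1, this proves the lemma.
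\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PD}]
First let $1\le\gamma<\infty$. Given the scores, let $m_1,m_2,\dots$ be i.i.d.\ positions with law $(A_m)$, and write $\langle\cdot\rangle$ for the average over them. Since $\log Z_n\ge\beta_nS_{(1)}$, we have $0\le\langle S_{(1)}-S_{m_1}\rangle\le\Ent_n/\beta_n$. Theorem~\ref{thm:universal} now gives
\begin{equation}\label{eq:energy}
\E\Bigl\langle\Bigl|\frac{S_{m_1}}{\sqrt{2\log n}}-1\Bigr|\Bigr\rangle\to0.
\end{equation}
The convergence holds in mean because $\max_m|S_m|/\sqrt{\log n}$ is bounded in $L^2$. Moreover $|\Sigma_{mm'}|\le\Sigma_{mm}=|q|^2$, and $|q|^2\to1$ in $L^2$. So \eqref{eq:energy} and Lemma~\ref{lem:pairs} yield
\begin{equation}\label{eq:overlap}
\E\bigl\langle|\Sigma_{m_1m_2}-\bone_{\{m_1=m_2\}}|\bigr\rangle\to0.
\end{equation}

Let $\Pi_k$ be the partition of $\{1,\dots,k\}$ in which $i$ and $j$ share a block when $m_i=m_j$. Fix a partition $\varpi$, a block $B$ of $\varpi$, and $i\in B$. Gaussian integration by parts in $K$ gives
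\[
\E\bigl\langle\bone_{\{\Pi_k=\varpi\}}S_{m_i}\bigr\rangle
=\beta_n\,\E\Bigl\langle\bone_{\{\Pi_k=\varpi\}}\Bigl(\sum_{j\le k}\Sigma_{m_im_j}-k\Sigma_{m_im_{k+1}}\Bigr)\Bigr\rangle.
\]
Dividing by $\beta_n$ and using \eqref{eq:energy} and \eqref{eq:overlap}, we get
\begin{equation}\label{eq:crp}
\PP(\Pi_k=\varpi,\ m_{k+1}=m_i)=\frac{|B|-1/\gamma}k\,\PP(\Pi_k=\varpi)+o(1).
\end{equation}
For $\gamma>1$, these are the transition probabilities of the Chinese restaurant process with parameters $(1/\gamma,0)$. By induction on $k$, each $\Pi_k$ converges in law to the partition generated by that process. Its ranked frequencies have the law of $(W_i)$. By Kingman's continuity theorem, convergence in law of exchangeable partitions implies convergence in law of their ranked frequencies; see \cite[Chapters~2--4]{pitman} for both facts. The ranked frequencies of $(\Pi_k)_{k\ge1}$ are the $A_{(i)}$, which proves (2).

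With $k=1$, \eqref{eq:crp} reads $\E\sum_mA_m^2\to1-1/\gamma$ for all $\gamma\in[1,\infty)$. We have $A_{(1)}^2\le\sum_mA_m^2\le A_{(1)}$, and $A_{(1)}$ is nondecreasing in $\beta_n$. Comparison with $\gamma=1$ proves (1), and comparison with arbitrarily large finite $\gamma$ proves (3).
\end{proof}

\section{Logarithmic Heads: Proof of Theorem~\ref{thm:log}}\label{app:log}

From now on $\lambda$ is fixed, and the constants $c,C$ depend only on $\lambda$ and $t$ unless stated otherwise. Put $u=\sqrt d\,q$ and $z(m)=(\bar u_\ell(Kx_m)_\ell)_{\ell<L}$. For each $m$, the coordinates of $z(m)$ are i.i.d.\ copies of $\zeta$, and
\[
Z_n=Z_n(t)=\sum_{m\le n}e^{tH_m},\qquad H_m\coloneqq\sqrt d\,S_m=H\bigl(z(m)^{m\vartheta}\bigr).
\]
The law of $\zeta$ is rotation invariant. Since $|\zeta|$ is at most a sum of two independent standard exponential variables, $\E|\zeta|\le2$ and $\E e^{\eps|\zeta|}\le(1-\eps)^{-2}$ for $0<\eps<1$.

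\begin{lemma}[Concentration]\label{lem:conc}
For every context and $0<y\le1$,
\[
\PP\bigl(|\log Z_n-\E\log Z_n|>yL\bigr)\le5e^{-cy^2L}.
\]
\end{lemma}

\begin{proof}
Given $u$, the function $\log Z_n$ is $t|u|$-Lipschitz in $K$, and $\PP(|u|^2>4L)\le e^{-cL}$. By \eqref{eq:max}, $\E[\log Z_n\mid u]$ is $t\sqrt{2\log(2n)}$-Lipschitz in $u$. Apply \eqref{eq:gauss} to each of the two.
\end{proof}

\subsection{The orbit closure}

If $\lambda$ is transcendental, then $\GG_r$ is the full torus by Kronecker's theorem. If $\lambda$ is algebraic, let $P\in\Z[x]$ be the primitive minimal polynomial of $1/\lambda$. Let $\mathsf M=\exp\int_0^1\log|P(e^{2\pi\ii y})|\,\de y$ be its Mahler measure, which is also the Mahler measure of $\lambda$. Represent angles in $[-\pi,\pi)$, and define
\begin{align*}
\mathcal B_r(\eta)&=\{\theta\in\GG_r:\textstyle\max_\ell|\theta_\ell|\le\eta\},\\
\mathcal D_r(\eta)&=\{\theta\in\GG_r:\textstyle\sum_\ell(1-\cos\theta_\ell)\le\eta r\}.
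\end{align*}
The next lemma is a form of the entropy formula for solenoids \cite{lw}. We give a direct proof.

\begin{lemma}[Volumes]\label{lem:volume}
Let $\lambda$ be algebraic. For every sufficiently small $\eta>0$, we have $\haar_r(\mathcal B_r(\eta))=\mathsf M^{-r}e^{o(r)}$. Moreover,
\[
\lim_{\eta\downarrow0}\limsup_{r\to\infty}\frac1r\log\haar_r(\mathcal D_r(\eta))\le-\log\mathsf M.
\]
\end{lemma}

\begin{proof}
Let $g=\deg P<r$. Let $T$ be the $(r-g)\times r$ matrix whose rows are the coefficient vectors of $x^jP(x)$, for $j<r-g$. By Gauss's lemma, these rows form a basis of the primitive lattice $\{w\in\Z^r:\sum_\ell w_\ell\lambda^{-\ell}=0\}$, which is the annihilator of $\GG_r$. Hence $\GG_r=\{\theta:T\theta\in2\pi\Z^{r-g}\}$, a torus of dimension $g$.

A primitive sublattice of $\Z^r$ and its orthogonal lattice have the same covolume. So $\GG_r$ has $g$-dimensional volume $(2\pi)^g\det(TT^\top)^{1/2}$. The matrix $TT^\top$ is Toeplitz with symbol $|P|^2$. By Szeg\H{o}'s limit theorem \cite{gs}, the volume is $\mathsf M^re^{o(r)}$.

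Inside $[-\pi,\pi)^r$, the torus is the union of the flat slices $\{T\theta=2\pi w\}$, $w\in\Z^{r-g}$. Each has volume at most $(C\sqrt r)^g$. For small $\eta$, the set $\mathcal B_r(\eta)$ lies in the slice $w=0$ and contains a $g$-dimensional ball of radius $\eta$. This proves the first claim.

If the slice indexed by $w$ meets $\mathcal D_r(\eta)$ at $\theta$, then $\|w\|_1\le|w|^2\le C|\theta|^2\le C\eta r$. The number of such $w$ is at most $2^j\binom{r+j}j$ with $j=\lceil C\eta r\rceil$. Its exponential growth rate vanishes as $\eta\downarrow0$, which proves the second claim.
\end{proof}

When the length of $z$ is a multiple of $r$, write $z^{[i]}$ for its consecutive blocks of length $r$. Because the frequencies are geometric, $\GG_L\subset\GG_r^{L/r}$ whenever $r$ divides $L$.

\begin{lemma}[Approximate independence of blocks]\label{lem:blocks}
Fix $t,\eps>0$. For all sufficiently large $r$, and then all sufficiently large multiples $L$ of $r$,
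\begin{equation}\label{eq:blocks}
\mathcal Z_L(s,z)\le e^{\eps L+\eps\|z\|_1}\prod_i\mathcal Z_r(s,z^{[i]})\qquad\text{for all }s\in[0,t],\ z\in\CC^L.
\end{equation}
Consequently, $\psi_r$ converges locally uniformly to a convex function $\psi$.
\end{lemma}

\begin{proof}
For transcendental $\lambda$ the integral factorizes, and $\psi_r$ does not depend on $r$. Let $\lambda$ be algebraic, and take $\eta\le\eps/t$ small. If $\theta$ and $\theta'$ are within $\eta$ in every coordinate, then $sH(z^\theta)\le sH(z^{\theta'})+\eps\|z\|_1$.

Exponentiate this inequality, average it over $\theta'\in\theta+\mathcal B_r(\eta)^{L/r}$ with respect to $\haar_r^{\otimes L/r}$, and integrate over $\theta\in\GG_L$. For fixed $\theta'$, the relevant $\theta$ lie in a translate of $\mathcal B_L(2\eta)$. Thus
\[
\mathcal Z_L(s,z)\le e^{\eps\|z\|_1}\frac{\haar_L(\mathcal B_L(2\eta))}{\haar_r(\mathcal B_r(\eta))^{L/r}}\prod_i\mathcal Z_r(s,z^{[i]}),
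\]
and Lemma~\ref{lem:volume} gives \eqref{eq:blocks}.

It follows that $\psi_L(s)\le\psi_r(s)+3\eps$ for large multiples $L$ of $r$. Also $|(L+1)\psi_{L+1}(s)-L\psi_L(s)|\le2s$, because $\haar_{L+1}$ projects to $\haar_L$. Hence $\limsup_L\psi_L(s)\le\liminf_r\psi_r(s)$. The functions $\psi_r$ are nonnegative, convex and $2$-Lipschitz, so the convergence is locally uniform.
\end{proof}

Define $f_r$ as in \eqref{eq:f}, with $\psi_r$ in place of $\psi$. Since $(\log\lambda)/s\to\infty$ as $s\downarrow0$, Lemma~\ref{lem:blocks} implies $f_r(t)\to f(t)$.

\subsection{Self-similar measures}

Let $\Lambda>1$, and let $\nu$ be a finitely supported positive measure on $\R$. In the rest of this appendix, $\nu_J$ denotes the image of $\nu^{\otimes J}$ under $(\xi_j)\mapsto\sum_{j<J}\Lambda^{-j}\xi_j$. We use the following result; see \cite{shmerkin} and \cite[Theorem~3.1 and Corollary~4.5]{survey}.

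\begin{theorem}[Shmerkin]\label{thm:shmerkin}
Let $\nu$ be a finitely supported probability measure, and let $\mu$ be the weak limit of $\nu_J$. Suppose either that $\Lambda$ and the points of $\operatorname{supp}\nu$ are algebraic, or that for some $c>0$ and all $J$, distinct strings in $(\operatorname{supp}\nu)^J$ give sums at distance at least $c^J$. Then for every $p>1$,
\[
\sum_{i\in\Z}\mu\bigl([i\Lambda^{-J},(i+1)\Lambda^{-J})\bigr)^p
=e^{o(J)}\max\Bigl\{\Lambda^{-(p-1)J},\ \sum_x\nu_J(\{x\})^p\Bigr\}.
\]
\end{theorem}

\begin{corollary}\label{cor:frostman}
Let $\lambda$ be admissible and $\Lambda=\lambda^k$. Let $\nu\neq0$ be a finite positive measure on finitely many points of the form $\sum_{\ell<k}w_\ell\lambda^{-\ell}$, with $w\in\Z^k$. Then
\[
\conc(\nu_J,\Lambda^{-J})\le e^{o(J)}\max\Bigl\{\bigl(\nu(\R)/\Lambda\bigr)^J,\ \max_x\nu_J(\{x\})\Bigr\}.
\]
\end{corollary}

\begin{proof}
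By homogeneity, assume $\nu(\R)=1$. If $\lambda$ is transcendental, the sums of two distinct strings differ by a nonzero integer polynomial in $1/\lambda$, of degree less than $kJ$ and with bounded coefficients. So admissibility allows us to apply Theorem~\ref{thm:shmerkin} in both cases.

Let $\omega_J\ge\Lambda^{-J}$ be the maximum in the statement. The tail of the series defining $\mu$ is $O(\Lambda^{-J})$, and $\sum_x\nu_J(\{x\})^p\le\omega_J^{p-1}$. Hence
\[
\conc(\nu_J,\Lambda^{-J})\le e^{o(J)}\omega_J^{1-1/p}\le e^{o(J)}\Lambda^{J/p}\omega_J .
\]
This holds for every $p>1$, which proves the claim.
\end{proof}

The following fact is standard (compare \cite{hochman}).

\begin{lemma}\label{lem:admissible}
The inadmissible numbers form a set of Hausdorff dimension zero.
\end{lemma}

\begin{proof}
Fix $B$ and $0<v<w<1$. It suffices to treat the transcendental $x=1/\lambda\in[v,w]$ for which the defining bound fails for this $B$. After dividing by a power of $x$, we need only consider polynomials with $P(0)\ne0$.

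By Jensen's formula, such a $P$ has at most $k_0=k_0(B,w)$ zeros in the disc of radius $(1+w)/2$. Divide out these zeros and apply Harnack's inequality to the logarithm of the modulus of the quotient. This gives $|P(x)|\ge c(B,w)\min(1,\Delta)^{k_0}$, where $\Delta$ is the distance from $x$ to these zeros. So for every $y>0$ and infinitely many $j$, the point $x$ lies within $e^{-yj}$ of a set of at most $k_0(2B+1)^j$ points that depends only on $j$. Such $x$ form a set of dimension at most $\log(2B+1)/y$. Let $y\to\infty$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
If $\lambda$ is admissible, then $\liminf L^{-1}\E\log Z_n\ge f(t)$ for every sequence of contexts.
\end{proposition}

\begin{proof}
Fix a small $\eps>0$. Fix $r$ so large that Lemma~\ref{lem:blocks} applies and $f_r(t)\ge f(t)-\eps$. Let $s$ minimize $(\log\lambda+\psi_r(s))/s$ on $(0,t]$, and put $\mathcal I=s\psi_r'(s)-\psi_r(s)$. The derivative of this ratio at $s$ is $(\mathcal I-\log\lambda)/s^2$. It is nonpositive, and it vanishes if $s<t$. In both cases,
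\begin{equation}\label{eq:legendre}
\mathcal I\le\log\lambda,\qquad f_r(t)=\log\lambda-\mathcal I+t\psi_r'(s).
\end{equation}

\emph{Step 1}. A test function.
For a multiple $k$ of $r$ and $z\in\CC^k$, let
\[
U(z)=\prod_i\frac{e^{sH(z^{[i]})}}{\mathcal Z_r(s,z^{[i]})}.
\]
Let $z$ have i.i.d.\ coordinates distributed as $\zeta$. The law of each block, and each denominator, is invariant under $\GG_r$. Averaging over this group shows that $\E U=1$. It also shows that under the law tilted by $U$ the blocks are i.i.d., with $H$ and $\log U$ having means $k\psi_r'(s)$ and $k\mathcal I$. By the law of large numbers we can fix $k\ge1/\eps$, and then $B$, so that
\[
\mathcal T=\bigl\{|z|\le B,\ \log U\le k(\mathcal I+\eps),\ H\ge k(\psi_r'(s)-\eps)\bigr\}
\]
satisfies $\E[U\bone_{\mathcal T}]\ge1/2$. Put $\Lambda=\lambda^k$. By \eqref{eq:legendre},
\[
U\bone_{\mathcal T}\le\Phi\coloneqq\min\Bigl\{U,\ \Lambda e^{k\eps},\ \Lambda e^{tH-kf_r(t)+(1+t)k\eps}\Bigr\}.
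\]

Let $F(z)$ be the average of $(U\bone_{\mathcal T})(z^\theta)$ against a product of Fej\'er kernels in $\theta\in(\R/2\pi\Z)^k$. The function $\Phi$ is continuous and positive on the compact, rotation invariant set $\{|z|\le B\}$. So if the kernels have sufficiently high degree, then
\begin{equation}\label{eq:F}
0\le F\le2\Phi,\qquad\tfrac12\le\E F\le1.
\end{equation}
Moreover, $F=\sum_wF_w$ is a finite sum over $w\in\Z^k$, with $F_w(z^\theta)=e^{\ii w\cdot\theta}F_w(z)$. From now on $F$ is fixed and $L\to\infty$.

Deleting the last planes can only decrease $\E\log Z_n$, by Jensen's inequality. We may therefore assume that $L=Jk$. Note that $J\le\eps L$. For $z\in\CC^L$, let $\mathbf F(z)$ be the product of $F$ over the $J$ consecutive blocks of length $k$, and set
\[
\mathcal N=\sum_{m\le n}\mathbf F\bigl(z(m)^{m\vartheta}\bigr).
\]
By \eqref{eq:F} and the third term in $\Phi$,
\begin{equation}\label{eq:NZ}
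\E\mathcal N\ge2^{-J}n,\qquad Z_n\ge\lambda^{-L}e^{L(f(t)-C\eps)}\mathcal N.
\end{equation}

\emph{Step 2}. Removing the context.
Let $z,z'\in\CC^k$ be corresponding blocks for two tokens with inner product $\rho$. Their joint law depends only on $\rho$, and it is invariant under a simultaneous rotation. Writing $\vartheta'=(\lambda^{-\ell})_{\ell<k}$, we thus have, for real $h$,
\[
g_\rho(h)\coloneqq\E\bigl[F(z)F\bigl((z')^{h\vartheta'}\bigr)\bigr]=\sum_wc_w(\rho)e^{\ii h\,w\cdot\vartheta'},\qquad
c_w(\rho)=\E\bigl[\overline{F_w(z)}F_w(z')\bigr].
\]
Different blocks are independent, so
\[
\E\mathcal N^2=\sum_{m,m'}\prod_{j<J}g_{\rho_{mm'}}\bigl((m'-m)\Lambda^{-j}\bigr).
\]
By Cauchy--Schwarz, $|c_w(\rho)|\le c_w(1)$. Each $c_w$ is continuous on $[-1,1]$, as one sees by approximating $F_w$ in $L^2$ by bounded continuous functions. Hence there is a finite set $\mathcal R\subset[-1,1]$ such that each $\rho$ admits some $\rho'\in\mathcal R$ with $0\le g_\rho\le g_{\rho'}+1/4$ on $\R$. This gives
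\[
\E\mathcal N^2\le n\sum_{\rho'\in\mathcal R}\ \sum_{|h|<n}\ \prod_{j<J}\Bigl(g_{\rho'}(h\Lambda^{-j})+\frac14\Bigr).
\]
Let $\nu=\sum_wc_w(1)\delta_{w\cdot\vartheta'}$. Then $\nu(\{0\})\ge c_0(1)\ge(\E F)^2\ge1/4$. So each product in the last display is the Fourier transform of a measure with total variation measure at most $2^J\nu_J$. The supports of the $\nu_J$ are bounded uniformly in $J$, and $n=\Lambda^Je^{o(L)}$. Lemma~\ref{lem:fejer} now gives
\begin{equation}\label{eq:second}
\E\mathcal N^2\le e^{o(L)}2^Jn^2\conc(\nu_J,\Lambda^{-J}).
\end{equation}

\emph{Step 3}. Mass and atoms.
By the second term in $\Phi$, we have $\nu(\R)=\E F^2\le2\Lambda e^{k\eps}$. Hence $(\nu(\R)/\Lambda)^J\le e^{C\eps L}$.

Next, let $z\in\CC^L$ have i.i.d.\ coordinates distributed as $\zeta$. Then $\widehat\nu_J(h)=\E[\mathbf F(z)\mathbf F(z^{h\vartheta})]\ge0$. The atom of $\nu_J$ at $x$ is the mean value over $\R$ of $e^{-\ii hx}\widehat\nu_J(h)$, so it is at most the mean value of $\widehat\nu_J$. The flow $h\mapsto h\vartheta$ equidistributes in $\GG_L$. Using also the invariance of the law of $z$, we get
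\[
\max_x\nu_J(\{x\})\le\E\Bigl[\mathbf F(z)\int\mathbf F(z^\theta)\,\haar_L(\de\theta)\Bigr]
=\E\Bigl[\Bigl(\int\mathbf F(z^\theta)\,\haar_L(\de\theta)\Bigr)^2\Bigr].
\]
By the first term in $\Phi$ and \eqref{eq:blocks}, the inner integral is at most
\[
2^J\frac{\mathcal Z_L(s,z)}{\prod_i\mathcal Z_r(s,z^{[i]})}\le2^Je^{\eps L+\eps\|z\|_1}.
\]
Therefore $\max_x\nu_J(\{x\})\le e^{C\eps L}$.

\emph{Step 4}. Conclusion.
Corollary~\ref{cor:frostman} and Step~3, together with \eqref{eq:NZ} and \eqref{eq:second}, give $\E\mathcal N^2\le e^{C\eps L}(\E\mathcal N)^2$ for large $L$. By Paley--Zygmund and \eqref{eq:NZ},
\[
\PP\bigl(\log Z_n\ge L(f(t)-C\eps)\bigr)\ge e^{-C\eps L}.
\]
Lemma~\ref{lem:conc} then forces $\E\log Z_n\ge L(f(t)-C\sqrt\eps)$ for large $L$. Let $\eps\to0$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The first assertion follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:conc}.

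For the matching upper bound, start with a constant context, so that $z(m)=z$. The law of $z$ is invariant under $\GG_L$, and $m\vartheta\in\GG_L$. Jensen's inequality gives
\[
\E\log Z_n(s)=\E\int\log\Bigl(\sum_me^{sH(z^{\theta+m\vartheta})}\Bigr)\haar_L(\de\theta)\le\log n+L\psi_L(s).
\]
Since $Z_n(t)\le Z_n(s)^{t/s}$ for $s\le t$, we obtain $\limsup L^{-1}\E\log Z_n(t)\le f(t)$.

Under Assumption~\ref{a:low}, move each token by at most $2\eps$ into a fixed set of $e^{o(L)}$ unit vectors. By \eqref{eq:max}, the change in $\log Z_n$ has expected modulus at most $C\eps L$. The new partition function is at most a sum of $e^{o(L)}$ partition functions of constant contexts. By Lemma~\ref{lem:conc} and a union bound, all of these are at most $e^{L(f(t)+\eps)}$ with probability tending to one. As $\eps$ is arbitrary, $L^{-1}\log Z_n\to f(t)$ in probability. By Lemma~\ref{lem:conc}, the expectations converge too.

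For every $s>0$,
\[
\frac{\log Z_n(s)-\log n}s\le\max_mH_m\le\frac{\log Z_n(s)}s.
\]
Since $f(s)/s\to e_*$ as $s\to\infty$, it follows that $L^{-1}\max_mH_m\to e_*$, both in probability and in expectation. This gives the limits of $S_{(1)}$ and $A_{(1)}$. Finally, $f$ is linear on $(t_c,\infty)$. There, convexity gives $\Ent_n/L\to f(t)-tf'(t)=0$.
\end{proof}

\section{Arithmetic Criterion: Proof of Theorem~\ref{thm:arith}}\label{app:arith}

\subsection{Transcendental ratios}

Here $\GG_r$ is the full torus, so $\psi(t)=\E\log I_0(t|\zeta|)$. Consequently
\[
t\psi'(t)-\psi(t)=\E\,\Upsilon(t|\zeta|),\qquad\Upsilon(x)=x\frac{I_0'(x)}{I_0(x)}-\log I_0(x).
\]
The function $\Upsilon$ is strictly increasing, because $\log I_0$ is strictly convex. The expansions of $I_0$ give $\Upsilon(x)\sim x^2/4$ at zero, and $\Upsilon(x)=\frac12\log(1+x)+O(1)$ on $\R_+$. So $t\psi'(t)-\psi(t)$ increases strictly from $0$ to $\infty$. It is asymptotic to $t^2$ at zero and equals $\frac12\log t+O(1)$ at infinity. Differentiating the ratio in \eqref{eq:f} proves (1).

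\subsection{Algebraic ratios that are neither Pisot nor Salem}

The Mahler measure of $\lambda$ is the leading coefficient of its minimal polynomial times the moduli of its conjugates outside the unit disc. So $\mathsf M>\lambda$ in this case. By Lemma~\ref{lem:volume}, there are $\eta>0$ and $y>\log\lambda$ such that $\haar_r(\mathcal D_r(\eta))\le e^{-yr}$ for all large $r$.

Let $z_\ell=\bar u_\ell(Kx)_\ell$ for $\ell<r$, where $x$ is a unit vector. Let $\mu$ be the probability measure on $\GG_r$ with density $e^{sH(z^\theta)}/\mathcal Z_r(s,z)$. Write $\langle\cdot\rangle$ for the average over two independent samples $\theta,\theta'$ from $\mu$. Gaussian integration by parts in $K$ gives
\[
s\,\E\Bigl\langle\sum_\ell|u_\ell|^2\bigl(1-\cos(\theta_\ell-\theta'_\ell)\bigr)\Bigr\rangle=\E\langle H(z^\theta)\rangle\le2r.
\]
We have $\PP(|u_\ell|^2\le s^{-1/2})\le s^{-1/2}/2$. Separating the indices for which this event occurs, we find
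\[
\E\Bigl\langle\sum_\ell\bigl(1-\cos(\theta_\ell-\theta'_\ell)\bigr)\Bigr\rangle\le\frac{3r}{\sqrt s}.
\]
Hence $\theta-\theta'\in\mathcal D_r(\eta)$ with probability at least $1-3/(\eta\sqrt s)$.

Relative entropy satisfies $\mathrm{KL}(\mu\,\|\,\haar_r)\ge\mu(E)\log(1/\haar_r(E))-\log2$ for every measurable set $E$. Take $E=\theta'+\mathcal D_r(\eta)$, and average over $\theta'$ and $z$. This gives
\[
s\psi_r'(s)-\psi_r(s)=\frac1r\,\E\,\mathrm{KL}(\mu\,\|\,\haar_r)\ge\Bigl(1-\frac3{\eta\sqrt s}\Bigr)y-\frac{\log2}r .
\]
So there is $s_0$ such that the left side exceeds $\log\lambda$ for all $s\ge s_0$ and all large $r$. For such $r$, the ratio $(\log\lambda+\psi_r(s))/s$ increases on $[s_0,\infty)$. Its limit is nondecreasing there, is continuous on $(0,\infty)$, and diverges at $0$. The limit therefore attains its infimum, and $t_c\le s_0$. This proves (2).

\subsection{Pisot ratios}

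The positive powers of a Pisot number approach the integers exponentially fast, so
\begin{equation}\label{eq:pisot}
\sum_{i\in\Z}\dist(\lambda^i,\Z)<\infty.
\end{equation}
We use this to produce many positions with almost maximal score.

Take a constant context. Let $n=\lfloor\lambda^L\rfloor$ and $n'=\lfloor5\lambda^L\rfloor$; Theorem~\ref{thm:log} applies to both lengths. Let $m^*$ maximize $H_m$ over $m\le n$. Fix $k$ with $\lambda^k\ge3$, put $J=\lfloor L/k\rfloor$, and define
\[
h=\Bigl\lfloor2\pi\sum_{j<J}\omega_j\lambda^{kj}\Bigr\rfloor,
\]
where the $\omega_j$ are i.i.d.\ Bernoulli variables of mean $p$, independent of $z$. Distinct strings $(\omega_j)$ give distinct values of $h$, so $h$ has entropy at least $Jp\log(1/p)$. Also $0\le h\le\pi\lambda^L$, so $m^*+h\le n'$. Finally,
\[
|e^{\ii h\vartheta_\ell}-1|\le\lambda^{-\ell}+2\pi\sum_{j<J}\omega_j\dist(\lambda^{kj-\ell},\Z).
\]
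Multiply by $|z_\ell|$, sum over $\ell$, and use \eqref{eq:pisot}. This gives $\E|H_{m^*+h}-H_{m^*}|\le C(1+pJ)$.

The Gibbs variational inequality, applied to the law of $m^*+h$ given $z$, now yields
\[
\E\log Z_{n'}(t)\ge t\,\E\max_{m\le n}H_m+Jp\log(1/p)-C(1+pJ).
\]
Dividing by $L$ and passing to the limit, we obtain
\[
f(t)\ge te_*+\frac pk\bigl(\log(1/p)-C\bigr).
\]
The last term is positive for small $p$. Thus $f(t)>te_*$ for every $t>0$, which means that $t_c=\infty$. This proves (3). \qed

\end{document}
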